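\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Relay}{Relay}
\DeclareMathOperator{\Pick}{Pick}
\DeclareMathOperator{\Pass}{Pass}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Add}{Add}
\renewcommand{\hat}{\widehat}

\title{Regularized Planners Can Memorize Their Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning with a lowered discount factor, or with $\eps$-greedy action noise, is meant to keep a policy from exploiting the errors of a learned model. We show that in the worst case both methods make this problem worse. Suppose a tabular model is built from $n$ samples per state--action pair and the regularized planner's greedy policy is deployed. Let $H$ be the effective horizon and $b$ the usual bound on the regularizer's bias. When $n\gtrsim H$ and $|S|\gtrsim H+\log n$, the worst-case difference between the policy's predicted and actual values is $\sqrt{H^3/n}+b\min\{1,\sqrt{H|S|/n}\}$, up to logarithmic factors. This holds for every positive planning discount up to the true one and every $\eps<1$. The unregularized planner incurs only the first term. Our examples have two actions if $\eps>0$ and polynomially many if $\eps=0$. They rely on exact planning, and a low-temperature softmax removes the second term. Stopping value iteration after $K\le H$ steps can also cause memorization, in a form that survives such smoothing.
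\end{abstract}

\section{Introduction}

A model-based agent can use its model twice: to choose a policy, and to predict how well that policy will do. If the policy is fitted to accidents of the training data, the prediction is too high. \citet{arumugam18} call this fitting \emph{planner overfitting}. Building on \citet{jiang15}, they counter it by regularizing the planner, for instance by lowering its discount factor or by planning over $\eps$-greedy policies. They suggest early stopping as a further candidate.

Their explanation follows supervised learning. With $n$ samples per state--action pair and horizon $H=1/(1-\gamma)$, their Lemma~1 bounds the gap between predicted and actual value, over a policy class $\check\Pi$, by
\[
O\Big(H^2\sqrt{\log(|S||A||\check\Pi|/\delta)/n}\Big).
\]
Regularization is then viewed as a way of shrinking $\check\Pi$, at the price of some bias.

It has since been shown that the unregularized planner does not pay for the size of its policy class at all. Its gap is $O(\sqrt{H^3\log(|S||A|/\delta)/n})$ \citep{agarwal20,li20,zurek26}. One would expect that $\log|\check\Pi|$, which can be linear in $|S|$, could likewise be removed for the policy that a regularized planner returns.

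In this paper we show that it cannot. We determine the worst-case gap of the greedy policy of a planner with discount $0<\beta\le\gamma$ and noise $0\le\eps<1$. For $n\gtrsim H$ and $|S|\gtrsim H+\log n$, and up to logarithmic factors, it is
\[
\sqrt{\frac{H^3}{n}}+b\min\Big\{1,\sqrt{\frac{H|S|}{n}}\Big\},
\qquad b=H\min\{1,H(\gamma-\beta+\eps)\}.
\]
The lower bound uses two actions if $\eps>0$, and polynomially many in $n|S|$ if $\eps=0$. The quantity $b$ has the order of the known bias bounds, so in the worst case bias and overfitting grow together. Halving the planning horizon, or taking $\eps=1/H$, raises the number of samples per pair needed to guarantee a gap that is a small fraction of $H$ from about $H$ to about $H|S|$.

The cause is memorization. In our examples, the value of one state encodes all the transition counts observed there, and the planner's own Bellman equations decode them. The policy then behaves well at exactly those successors that the sample overrepresents. These are worst-case examples, built for the given $n$, $\gamma$, $\beta$ and $\eps$. They limit what can be proved in general and are compatible with the benefits of regularization seen on random MDPs.

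Section~\ref{s:def} fixes notation and Section~\ref{s:general} proves the upper bound. Section~\ref{s:lower} gives the matching construction. Section~\ref{s:early} treats early stopping, and Section~\ref{s:soft} shows how much of each effect a softmax removes. Sections~\ref{s:related} and~\ref{s:conc} discuss earlier work and open questions.

\section{Definitions}
\label{s:def}

Let $M=\langle S,A,R,T,\gamma\rangle$ be a finite MDP with known rewards in $[0,1]$, and let $H=1/(1-\gamma)$. The model $\hat M$ replaces each $T(s,a)$ by the empirical distribution $\hat T(s,a)$ of $n\ge2$ samples, all drawn independently. For a policy $\pi$, we write $T^\pi$, $R^\pi$ and $V^\pi_M$ for its transition matrix, reward vector and value vector. Its \emph{overfitting gap} is
\[
\gap(\pi)=V^\pi_{\hat M}-V^\pi_M .
\]
Both values use the true discount $\gamma$, so the gap is due entirely to sampling error. This is the quantity in the second term of Theorem~1 of \citet{arumugam18}.

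The \emph{$(\beta,\eps)$-planner}, for $0\le\beta\le\gamma$ and $0\le\eps\le1$, solves
\begin{equation}
\begin{aligned}
Q(s,a)&=R(s,a)+\beta\,\hat T(s,a)\cdot U,\\
U(s)&=(1-\eps)\max_aQ(s,a)+\frac{\eps}{|A|}\sum_aQ(s,a),
\end{aligned}
\label{e:plan}
\end{equation}
and returns a deterministic policy $\hat\pi$ that is greedy for $Q$. We call $U$ the \emph{planning value}. As in \citet{rathnam21}, the noise is a planning device and is switched off at deployment. Some implementations soften only the transitions. For $\eps<1$ this makes no difference if rewards depend only on the state, as they will in Section~\ref{s:lower}.

We measure the strength of the regularization by
\[
b=H\min\{1,\,H(\gamma-\beta+\eps)\}.
\]
Up to constants, this is the bias bound of \citet{jiang15} when $\eps=0$, and that of Lemma~2 of \citet{arumugam18} when $\beta=\gamma$.

The letters $c$ and $C$ denote positive absolute constants that may change between uses, and $x^+=\max\{x,0\}$. Our examples use rewards in $[-\frac12,\frac12]$. Adding $\frac12$ to every reward changes no decision and no gap.

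We need one concentration inequality. For a fixed $f:S\to[0,B]$ and a fixed pair $(s,a)$, with probability at least $1-\delta$,
\begin{equation}
|(\hat T(s,a)-T(s,a))\cdot f|\le\sqrt{\alpha\Var f}+\alpha B,
\qquad \alpha=\frac{C\log(2/\delta)}{n}.
\label{e:bern}
\end{equation}
The variance may be taken under $T(s,a)$, by Bernstein's inequality, or under $\hat T(s,a)$, by Theorem~4 of \citet{maurer09}.

\section{General Bounds}
\label{s:general}

\subsection{Evaluating a Data-Dependent Policy}

The first two lemmas put known techniques in the form we need. They are the total-variance argument of \citet{azar13} and the absorbing-state argument of \citet{agarwal20}. Inequalities between vectors are entrywise.

\begin{lemma}
\label{l:var}
Let $P$ be a stochastic matrix and $0\le\lambda\le\gamma$. Suppose that $f=r+\lambda Pf+\xi$, where $0\le f\le B$, $r\ge0$ and $|\xi|\le\lambda\sqrt{\alpha\Var_Pf}+\alpha B$. Then
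\[
\norm{f-(I-\lambda P)^{-1}r}\le3B\sqrt{\alpha H}+6B\alpha H.
\]
\end{lemma}

\begin{proof}
The matrix $\Gamma=(I-\lambda P)^{-1}$ is nonnegative with row sums at most $H$. Since $f-\Gamma r=\Gamma\xi$, it suffices to bound $X=\norm{\Gamma|\xi|}$. We have
\begin{align*}
\lambda^2\Var_Pf&\le\lambda P(f^2)-f^2+(f-\lambda Pf)(f+\lambda Pf)\\
&\le\lambda P(f^2)-f^2+2B(r+|\xi|).
\end{align*}
Now $\Gamma(\lambda P(f^2)-f^2)=-f^2\le0$ and $\Gamma r\le B+X$. Hence $\Gamma(\lambda^2\Var_Pf)\le2B(B+2X)$. By Cauchy--Schwarz,
\[
X\le\sqrt{2\alpha HB(B+2X)}+B\alpha H\le B\sqrt{2\alpha H}+X/2+3B\alpha H.
\]
Rearranging gives the claim.
\end{proof}

\begin{lemma}
\label{l:few}
Let $\rho$ be a data-dependent stochastic policy, and let $f$ be its value in $\hat M$ at a discount $\lambda\le\gamma$. Suppose that, for each state $s$, the vector $f$ lies in the range of a map $F_s:[0,H]^d\to[0,H]^S$ determined by the samples at states other than $s$. Suppose each $F_s$ is $\Lambda$-Lipschitz in the maximum norm, with $\Lambda\ge1$. Then, with probability at least $1-\delta$,
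\[
\norm{f-(I-\lambda T^\rho)^{-1}R^\rho}\le C\sqrt{\frac{H^3d\log(|S||A|n\Lambda/\delta)}{n}}.
\]
\end{lemma}

\begin{proof}
Cover $[0,H]^d$ to within $H/(n\Lambda)$ by at most $(2n\Lambda)^d$ points. Their images under $F_s$ are independent of $\hat T(s,a)$. By a union bound, \eqref{e:bern} holds with the true variance for all $(s,a)$ and all these images, with $B=H$ and $\alpha=Cd\log(|S||A|n\Lambda/\delta)/n$. Some image is within $H/n$ of $f$, so \eqref{e:bern} holds for $f$ after enlarging $C$.

Average over $a\sim\rho(s)$. The standard deviation is concave in the distribution, so $\xi=\lambda(\hat T^\rho-T^\rho)f$ meets the condition of Lemma~\ref{l:var} with $P=T^\rho$ and $r=R^\rho$. The error is also at most $H$, and is therefore at most $9H\sqrt{\alpha H}$.
\end{proof}

We obtain the maps $F_s$ by \emph{pinning}: replace the equation for $U(s)$ in \eqref{e:plan} by $U(s)=u$, where $u\in[0,H]$. The remaining equations are a contraction and do not involve the samples at $s$. Their solution lies in $[0,H]^S$ and is $1$-Lipschitz in $u$. It equals the original solution when $u$ is the original value of $U(s)$.

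\subsection{Bound for Regularized Planners}

\begin{theorem}
\label{t:upper}
Let $\check\Pi$ be a set of deterministic policies, fixed before sampling, that always contains the output $\hat\pi$ of the $(\beta,\eps)$-planner. Let $\ell=\log(|S||A|n/\delta)$. With probability at least $1-\delta$,
\[
\norm{\gap(\hat\pi)}\le C\sqrt{\frac{H^3\ell}{n}}+Cb\min\Bigg\{1,\sqrt{\frac{H\log|\check\Pi|}{n}}\Bigg\}.
\]
One may always take $\log|\check\Pi|=|S|\log|A|$.
\end{theorem}

\begin{proof}
Assume $H\ell\le n$, since otherwise the claim is trivial. Put $\eta=C\sqrt{H^3\ell/n}$. We use three events, each of probability at least $1-\delta/3$.

For a deterministic $\pi$, let $\rho$ be its $\eps$-greedy version and let $U_M^\pi$ be the value of $\rho$ in $M$ at discount $\beta$. Define $U^\pi_{\hat M}$ likewise. Write $\bar Q(s)$ for the average of the action values $Q^\pi_M(s,a)$ over $a$. Then
\[
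(I-\beta T^\rho)(V_M^\pi-U_M^\pi)=\eps(V_M^\pi-\bar Q)+(\gamma-\beta)T^\rho V_M^\pi .
\]
All values lie in $[0,H]$, so $\norm{V^\pi_M-U^\pi_M}\le b$. The same holds in $\hat M$. The planning value is $U=U^{\hat\pi}_{\hat M}$, so pinning and Lemma~\ref{l:few} give
\begin{equation}
\norm{U^{\hat\pi}_{\hat M}-U^{\hat\pi}_M}\le\eta.
\label{e:own}
\end{equation}
Thus $\norm{\gap(\hat\pi)}\le2b+\eta$, which settles the case $H\log|\check\Pi|\ge n$.

Suppose now that $H\log|\check\Pi|<n$. Let $V^*$ and $Q^*$ be the optimal values in $M$, and put $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. Define
\[
L^\pi=(I-\gamma T^\pi)^{-1}\Delta^\pi=V^*-V_M^\pi,\qquad
\hat L^\pi=(I-\gamma\hat T^\pi)^{-1}\Delta^\pi.
\]
Apply \eqref{e:bern}, with the empirical variance, to $V^*$ at all pairs. Since $V^*=R^\pi+\Delta^\pi+\gamma T^\pi V^*$, Lemma~\ref{l:var} with $P=\hat T^\pi$ gives
\begin{equation}
\norm{V^*-V^\pi_{\hat M}-\hat L^\pi}\le\eta
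\quad\text{for all deterministic $\pi$.}
\label{e:shape}
\end{equation}
An optimal policy $\pi^*$ of $M$ has $\hat L^{\pi^*}=0$. Using \eqref{e:shape}, then $U\ge U^{\pi^*}_{\hat M}$, and then \eqref{e:own},
\[
V^*\le V^{\pi^*}_{\hat M}+\eta\le U+b+\eta\le V^{\hat\pi}_M+2b+2\eta.
\]
So $\norm{L^{\hat\pi}}\le2b+2\eta$.

Finally, apply \eqref{e:bern} at all pairs to each of the fixed vectors $L^\pi$ with $\pi\in\check\Pi$. Lemma~\ref{l:var}, with $P=\hat T^\pi$, $r=\Delta^\pi$ and $B=\norm{L^\pi}$, gives
\[
\norm{L^\pi-\hat L^\pi}\le C\norm{L^\pi}\sqrt{H(\log|\check\Pi|+\ell)/n}.
\]
By \eqref{e:shape}, $\norm{\gap(\hat\pi)}\le\eta+\norm{L^{\hat\pi}-\hat L^{\hat\pi}}$. The theorem follows because $b\le H$ and the last square root is at most $\sqrt2$.
\end{proof}

Equation~\eqref{e:own} says that the model does predict the planner's own objective accurately. In particular, if $\beta=\gamma$ and the noise is kept at deployment, the gap is at most $\eta$. The second term of Theorem~\ref{t:upper} comes from optimizing one objective and being judged on another.

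\subsection{The Cost of Memorizing}

Our lower bounds share one layout. Assume $H\ge4$. The first action of a \emph{source} state $s_0$ stays at $s_0$ with probability $\gamma$, and moves to each of $k$ \emph{ports} with probability $1/(Hk)$. Let $N_j$ be the number of its samples that land in port $j$, and put
\[
N=\sum_jN_j,\qquad m=\E N=n/H,\qquad\mu=\E N_j=m/k.
\]
The next lemma shows that a policy has a large gap if it does well mainly at the ports with $N_j>\mu$.

\begin{lemma}
\label{l:ports}
Fix $W\ge0$ and $\chi\in[0,1]$. Suppose the source takes its first action and has no reward. Suppose port $j$ has value $g_jW+(1-g_j)\chi V(s_0)$, where the numbers $g_j\in[0,1]$ may depend on the data and satisfy
\begin{equation}
\E\sum_j\big[(N_j-\mu)^+-g_j(N_j-\mu)\big]\le6\sqrt m.
\label{e:track}
\end{equation}
If $k,m\ge C$, then the expected amount by which $V(s_0)$ under the empirical transitions exceeds $V(s_0)$ under the true transitions is at least
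\[
\frac{W}{200}\min\{1,\sqrt{k/m}\}.
\]
\end{lemma}

\begin{proof}
If the ports have probabilities $p_j$, put $x=H\sum_jg_jp_j$ and $y=H\sum_jp_j$. Solving the Bellman equation at the source gives
\[
V(s_0)=\gamma W\varphi(x,y),\qquad
\varphi(x,y)=\frac{x}{1+\gamma\chi x+\gamma(1-\chi)y}.
\]
The true arguments are $x=\sum_jg_j/k\le1$ and $y=1$. The empirical ones are $\hat x=\sum_jg_jN_j/m$ and $\hat y=N/m\ge\hat x$. Write $\hat x-x=Z-\zeta$, where $Z=\sum_j(N_j-\mu)^+/m$. Then $\zeta\ge0$, and $\E\zeta\le6/\sqrt m$ by \eqref{e:track}.

For nonnegative arguments, $|\partial_y\varphi|\le x$ and $(1+\max\{x,y\})^{-2}\le\partial_x\varphi\le1$. Moving from $(x,1)$ to $(x,\hat y)$ therefore lowers $\varphi$ by at most $|\hat y-1|$. Moving on to $(\hat x,\hat y)$ adds at least $Z/9-\zeta$ if $\hat y\le2$. If $\hat y>2$, it adds at least $-\zeta$, and $Z\le\hat y\le2|\hat y-1|$. In both cases,
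\[
\varphi(\hat x,\hat y)-\varphi(x,1)\ge Z/9-\zeta-2|\hat y-1|.
\]

The centered binomial $N_1-\mu$ has variance $\sigma^2\ge\mu/2$ and fourth moment at most $\sigma^2+3\sigma^4$. By H\"older's inequality,
\[
\E|N_1-\mu|\ge\frac{\sigma^3}{\sqrt{\sigma^2+3\sigma^4}}\ge\tfrac14\min\{\mu,\sqrt\mu\}.
\]
So $\E Z=\E|N_1-\mu|/(2\mu)\ge\frac18\min\{1,\sqrt{k/m}\}$. Also $\E|\hat y-1|\le1/\sqrt m$. The expected increase in $\varphi$ is thus at least $\frac1{72}\min\{1,\sqrt{k/m}\}-8/\sqrt m$. For large $k$ and $m$, the second term is at most half the first. The claim follows from $\gamma\ge3/4$.
\end{proof}

The same layout illustrates the known fact that the first term of Theorem~\ref{t:upper} is needed even for a fixed policy. Take one port of value $H$. The gap then has magnitude at least $cH\min\{1,|\hat y-1|\}$, which for $m\ge C$ is at least $c\sqrt{H^3/n}$ with constant probability.

\section{Decreased Discounting and Increased Exploration}
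\label{s:lower}

Our main result is that regularized planners attain the second term of Theorem~\ref{t:upper}, with $\log|\check\Pi|$ nearly linear in $|S|$.

\begin{theorem}
\label{t:lower}
Let $H\ge4$, $0<\beta\le\gamma$, $0\le\eps<1$, $n\ge CH$ and $|S|\ge C(H+\log n)$. There is an MDP with $|S|$ states in which the $(\beta,\eps)$-planner, however it breaks ties, satisfies
\[
\E\,\gap(\hat\pi)(s_0)\ge c\,b\min\Bigg\{1,\sqrt{\frac{H|S|}{n\log n}}\Bigg\}.
\]
The MDP has two actions if $\eps>0$, and $(n|S|)^3$ actions if $\eps=0$. Its rewards depend only on the state.
\end{theorem}

The obstacle is that the samples at $s_0$ affect all other decisions only through the number $U(s_0)$. We must store every count in this number and recover the counts with few states. The recovery must also be exact, even though the transitions of the states that perform it are themselves estimated.

We assume $b>0$, since otherwise any deterministic MDP will do. We allow rewards of any size for now and rescale at the end.

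\subsection{Computing with Planning Values}
\label{s:gates}

Let $o$ be an absorbing state with reward zero. Pin the planning value of the source to an input $u\in[0,1]$. We add \emph{gates} one at a time. A gate consists of $O(1)$ new states leading to existing states $y$ and $z$, and we identify it with its entry state. The existing values are bounded functions of $u$, so for each gate we can fix a constant $B$ that exceeds $|U(y)|+|U(z)|$ for all $u$.

\begin{itemize}
\item $\Relay(y;r)$ has reward $r$, and all its actions lead to $y$. Its value is $r+\beta U(y)$.

\item $\Pick(y,z)$ has reward zero. Its first action leads to $y$ and all others lead to $z$. Its value is
\[
\tfrac\beta2\big(U(y)+U(z)+(1-\eps)|U(y)-U(z)|\big).
\]

\item $\Pass(y)$ is $\Pick(y,\Relay(o;-B))$ with its reward changed to $\beta B\eps/2$. The planner chooses $y$. The value is $\lambda U(y)$, where from now on $\lambda=\beta(1-\eps/2)$.
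\end{itemize}

We also need a gate $\Mix(y,z)$ with value exactly
\begin{equation}
\beta^2\big((1-q)U(y)+qU(z)\big),
\label{e:mix}
\end{equation}
for some $q\in(0,\frac12]$ that does not depend on the data.

If $\eps>0$, the action noise supplies this average. Put $q=\eps/2$, and use $\Pick(\Relay(y;B),\Relay(z;0))$ with reward $-\beta(1-q)B$.

If $\eps=0$, we let the planner's maximization select an exact empirical probability. Put $q=1/n$ and $J=n|S|$. The entry state has reward $-\beta qB$. Each of its $J^3$ actions \emph{leaks} to $\Relay(z;B)$ with probability $1/(nJ^2)$, and otherwise leads to $\Relay(y;0)$. The planner prefers an action with the most sampled leaks. If the largest count is exactly one, the value is \eqref{e:mix}. No action has a leak with probability at most $e^{-J}$, and some action has two or more with probability at most $J^3/(2J^4)$. These sum to at most $1/J$.

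Call the data \emph{calibrated} if the largest count is one at every $\Mix$ gate. For $\eps>0$, call all data calibrated. Calibration has probability at least $1-1/n$, and we assume it when computing planning values. On calibrated data, the deployed policy moves from $\Mix(y,z)$ to $y$ in two steps with probability at least $1-1/n$, in both $M$ and $\hat M$.

The weights in \eqref{e:mix} are unequal. We equalize them as in von Neumann's method for unbiasing a coin:
\[
\Add(y,z)=\Mix\big(\Mix(o,y),\Mix(z,o)\big).
\]
This gate has value $\kappa(U(y)+U(z))$, where $\kappa=\beta^4q(1-q)\in(0,\frac14]$. Note that the value of every gate is a nondecreasing function of its inputs' values, and is $1$-Lipschitz in the maximum norm.

These gates can run simple programs. A \emph{folding program} has three registers, initially $(u,0,0)$. In each step, every register is simultaneously replaced by an expression
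\[
|a_0+a_1r+a_2r'|,
\]
where $r$ and $r'$ are registers, $a_0$ is a real constant, and $a_1,a_2\in\{0,\pm1,\pm\lambda\}$. Registers are nonnegative, so a step can also leave a register unchanged.

\begin{lemma}
\label{l:program}
Given a state of value $\kappa_0u$ with $\kappa_0>0$, a folding program of $t$ steps can be simulated by $O(t)$ gates in the following sense. For each register $r$ after each step $i$, there are states $y,z$ with $U(y)-U(z)=\kappa_ir$ for all $u\in[0,1]$. Here $\kappa_i>0$ is a constant.
\end{lemma}

\begin{proof}
Say that $(y,z)$ carries $r$ at gain $\kappa_i$ if $U(y)-U(z)=\kappa_ir$. The given state paired with $o$ carries $u$, and $(o,o)$ carries $0$. Swapping a pair negates what it carries, and applying $\Pass$ to both members multiplies it by $\lambda$.

If $(y,z)$ and $(y',z')$ carry two numbers at gain $\kappa_i$, then $(\Add(y,y'),\Add(z,z'))$ carries their sum at gain $\kappa\kappa_i$. Raising the reward of the first new member by $\kappa\kappa_ia_0$ adds the constant $a_0$.

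To take an absolute value, let $p=\Pick(y,z)$. The values of
\[
\Add(p,p)\quad\text{and}\quad\Add(\Relay(y;0),\Relay(z;0))
\]
differ by $\kappa\beta(1-\eps)|U(y)-U(z)|$. Each step therefore takes $O(1)$ gates, with $\kappa_{i+1}=\kappa^2\beta(1-\eps)\kappa_i>0$.
\end{proof}

\subsection{A Prize the Planner Ignores}

The gains $\kappa_i$ decay exponentially. To let them settle an important decision, we need two options that the planner values equally but whose real values differ.

\begin{lemma}
\label{l:prize}
There is a deterministic MDP with $O(H)$ states and state rewards in $[-\frac12,\frac12]$, containing a state $z_*$ with planning value $0$. The value of $z_*$ under the planner's greedy policy is some $v\ge b/32$.
\end{lemma}

\begin{proof}
Suppose first that $\gamma-\beta\ge\min\{\eps,1/H\}$, and let $h=\lceil H\rceil$. Let $z_*$ begin a corridor of $h$ states with reward $-\beta^h/2$, followed by an absorbing state with reward $(1-\beta^h)/2$. Summing the geometric series gives $U(z_*)=0$ and
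\[
v=\tfrac H2(\gamma^h-\beta^h)\ge\tfrac H2(\tfrac34)^5\big(1-e^{-H(\gamma-\beta)}\big)
\ge\tfrac H{14}\min\{1,H(\gamma-\beta)\}\ge\tfrac b{28}.
\]

Otherwise $\gamma-\beta<\eps$, so there are two actions. Moreover $\beta\ge\frac12$ and $1-\beta\le2/H$, so
\[
\nu=\frac{\eps\beta}{2(1-\beta)}\ge\frac{\eps H}{8}.
\]
Give $z_*$ the reward $r=\frac12\min\{1,\nu\}$. Its first action stays at $z_*$, and its second leads to an absorbing state with reward $-r/\nu$. Then $U(z_*)=0$ solves \eqref{e:plan}, and staying is strictly preferred. Hence $v=rH\ge\frac H{16}\min\{1,\eps H\}\ge b/32$.
\end{proof}

\subsection{Decoding the Sample}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $k=\lfloor c|S|/\log n\rfloor$. Let $D=2^d$ satisfy $8n\le D<16n$, and write $\sigma=1-\lambda\ge1/H$.

\emph{The program.} A \emph{round with modulus $G$} replaces $X\in[0,G]$ by
\[
G-|2X-G|=\dist(2X,2G\Z).
\]
It takes three program steps. By induction, $t$ rounds turn $X$ into $\dist(2^tX,2G\Z)$. Our program has three stages.
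\begin{enumerate}
\item Compute $X=n\sigma u$ and $DG_0$, where $G_0=\lambda(1-u)$. Repeated doubling and adding does this in $O(\log n)$ steps.
\item Apply $d+1$ rounds to $X$ with modulus $DG_0$.
\item Apply $kd$ further rounds with the constant modulus $G_1=2D\lambda\sigma$. Let $X_j$ be the result after $(j-1)d+1$ of these rounds.
\end{enumerate}

\emph{The MDP.} The source is a $\Pass$ gate with $B=1$, except that its first action is the stochastic action of Lemma~\ref{l:ports}. Let $I$ be the least integer with
\[
4^{-I}\le\sigma/(4nD^k).
\]
Apply $\Add(\cdot,o)$ to the source $I$ times, which gives a state of value $\kappa^Iu$. From this state, simulate the program by Lemma~\ref{l:program}. We obtain states $y_j,z_j$ and constants $c_j>0$ such that
\[
U(y_j)-U(z_j)=c_jX_j/(4\lambda\sigma).
\]
Add the MDP of Lemma~\ref{l:prize}, and for each $j\le k$ a \emph{decision state}
\[
x_j=\Pick\big(\Mix(z_*,y_j),\Mix(o,z_j)\big).
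\]
Raise the reward of the second $\Mix$ gate here by $\beta^2qc_j(\lfloor\mu\rfloor+\frac12)$. The value of the first option minus that of the second is then
\begin{equation}
\beta^2qc_j\Big(\frac{X_j}{4\lambda\sigma}-\lfloor\mu\rfloor-\frac12\Big).
\label{e:decide}
\end{equation}

Write $U_u$ for the planning values when the source is pinned to $u$. Port $j$ is the state
\[
\Relay\big(x_j;\ 1+\sigma D^{-j}-\beta U_0(x_j)\big).
\]
The value $U_u(x_j)$ depends on $u$ only through $\kappa^Iu$, and this dependence is nondecreasing and $1$-Lipschitz. So port $j$ has value $1+\sigma D^{-j}+\eta_j(u)$, with $0\le\eta_j(u)\le4^{-I}$.

None of these definitions depends on the data. Since $1/\sigma\le n$, we have $I=O(k\log n)$, and the MDP has $O(k\log n+H)$ states. We pad it to $|S|$ with unreachable states.

\emph{The source value encodes the counts.} Define
\[
w=\sum_jN_j\big(D^{-j}+\eta_j(u)/\sigma\big).
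\]
Our choices of $D$ and $I$ give $0\le w\le\frac14$. They also give, for each $j$,
\begin{equation}
D^jw\in D\Z+N_j+\rho_j,\qquad0\le\rho_j\le\frac nD+\frac14\le\frac38.
\label{e:digits}
\end{equation}
The source strictly prefers its first action, whose successors all have nonnegative value. Its planning equation is $u=\lambda\big((n-N)u+N+\sigma w\big)/n$, that is,
\begin{equation}
u=\frac{\lambda(N+\sigma w)}{n\sigma+\lambda N}.
\label{e:source}
\end{equation}
The right side is nonnegative and continuous in $u$. One minus the right side equals $(n\sigma-\lambda\sigma w)/(n\sigma+\lambda N)\ge\frac34\sigma$. So \eqref{e:source} has a solution $u\in[0,1-\frac34\sigma]$. For this $u$, the vector $U_u$ solves all of \eqref{e:plan}, and by uniqueness it is the planning value.

\emph{The program recovers the counts.} Rearranging \eqref{e:source} gives
\[
X=NG_0+\lambda\sigma w,\qquad 0\le\lambda\sigma w\le G_0/3.
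\]
In particular $0\le X\le DG_0$. The second stage removes the unknown multiple of $G_0$, since it returns
\[
\dist(2DX,2DG_0\Z)=2D\lambda\sigma w=G_1w.
\]
By \eqref{e:digits} and $(N_j+\rho_j)/D\le\frac14$, the third stage gives
\[
X_j=2G_1\dist(D^{j-1}w,\Z)=4\lambda\sigma(N_j+\rho_j).
\]
Hence \eqref{e:decide} is positive if $N_j>\mu$ and negative otherwise. The policy heads for the prize from exactly the oversampled ports, and heads for $o$ from the others.

\emph{Rescaling and evaluation.} Multiply all rewards outside the MDP of Lemma~\ref{l:prize} by a constant $\omega>0$. That MDP is entered only at $z_*$, where $U(z_*)=0$, and it is never left. So all planning values outside it are multiplied by $\omega$, and no decision changes. Take $\omega$ so small that the rescaled rewards lie in $[-\frac12,\frac12]$ and contribute at most $v/n$ to the value of any policy.

Ignoring these rewards changes the gap by at most $2v/n$. Once they are ignored, every state outside the prize MDP has value in $[0,v]$ under $\hat\pi$. Let $g_j=\mathbf 1[N_j>\mu]$. On calibrated data, port $j$ has value within $v/n$ of $g_j\gamma^4v$, in both $M$ and $\hat M$. The source value is a combination of port values with nonnegative weights of total at most one. So the gap is within $2v/n$ of the difference considered in Lemma~\ref{l:ports}, with $W=\gamma^4v$ and $\chi=0$. Uncalibrated data change the expectation by at most a further $2v/n$.

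The left side of \eqref{e:track} is zero, so
\[
\E\,\gap(\hat\pi)(s_0)\ge\frac{\gamma^4v}{200}\min\{1,\sqrt{k/m}\}-\frac{6v}n.
\]
For $m\ge C$ the last term is at most half the first. Substituting $v\ge b/32$, $m=n/H$ and the value of $k$ completes the proof.
\end{proof}

The example is starkest when $\eps>0$ and $k$ is much larger than $m$. Only one state--action pair is then stochastic, and the policy claims the prize at exactly the ports seen in the data. Apart from the arbitrarily small rescaled rewards, the model certifies this policy as optimal from $s_0$. In the real environment it earns, in expectation, at most a fraction $m/k$ of the optimal value. Thus the bias bound $b$ cannot in general be replaced by the loss that regularization is observed to cause in the model from the start state.

\section{Early Stopping}
\label{s:early}

Another way to shorten the horizon is to run only $K$ steps of value iteration:
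\[
U_0=0,\qquad Q_t(s,a)=R(s,a)+\gamma\hat T(s,a)\cdot U_{t-1},\qquad U_t(s)=\max_aQ_t(s,a).
\]
Acting greedily for $Q_K$ is receding-horizon control with lookahead $K$. Call a stationary policy \emph{$\tau$-greedy} if $\sum_a\pi(a|s)Q_K(s,a)\ge U_K(s)-\tau$ at every state. Each iteration can now carry a different count, so memorization needs only polynomial precision.

\begin{theorem}
\label{t:early}
Let $C\le K\le H$, $n\ge CH$ and $0\le\tau\le1/(128K\sqrt{nH})$. There is an MDP with two actions and $O(K^2)$ states in which every rule that returns a $\tau$-greedy policy $\pi$ satisfies
\[
\E\,\gap(\pi)(s_0)\ge c\min\Big\{H,\sqrt{H^3K/n}\Big\}.
\]
\end{theorem}

\begin{proof}
Put $k=K-2$ and $\omega=1/32$, and note that $\gamma^K\ge\frac14$. The first action of the source is as in Lemma~\ref{l:ports}. Its second action is a self-loop with reward $-\frac12$. All other transitions are deterministic, and unspecified rewards are zero.

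Let $f_j(t)=\mathbf 1[t=j]-1/k$ for $1\le t\le k$, and $f_j(t)=0$ for other $t$. Put
\[
h_j(t)=-\omega\big(f_j(t)-\gamma^2f_j(t-1)\big).
\]
Port $j$ is position $0$ of a corridor that reaches a decision state $x_j$ after $K+j$ steps. Position $t$ has reward $\gamma^{-t}(h_j(t+1)-h_j(t))$. Since $h_j(0)=0$ and $h_j(t)=0$ for $t\ge K$, these rewards have magnitude at most $16\omega=\frac12$ and discounted sum zero. The $t$-step value of the port is $h_j(t)$ for $t\le K$.

At $x_j$, the first action enters a corridor that reaches an absorbing state with reward $\frac12$ after $2K-j$ steps. The second returns to the source after $K-j-1$ steps.

Write $F_t=\sum_jN_jf_j(t)$, so that $F_j=N_j-N/k$ for $1\le j\le k$ and $\sum_t|F_t|\le2N$. Let $\hat p=1-N/n$. As long as the first action is best at the source,
\[
U_{t+1}(s_0)=\gamma\hat p\,U_t(s_0)-\frac{\gamma\omega}n(F_t-\gamma^2F_{t-1}).
\]
It follows that $U_{t+1}(s_0)=-\frac{\gamma\omega}n(F_t+e_t)$, where
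\[
e_0=0,\qquad e_t=\gamma\hat p\,e_{t-1}+\gamma(\hat p-\gamma)F_{t-1}.
\]
Since $\hat p-\gamma=(m-N)/n$, we get $|e_t|\le2N|N-m|/n$. In particular $|U_t(s_0)|\le3\omega$. By induction, the first action is indeed best at every iteration, by a margin of at least $\frac12-6\omega\ge\frac14$.

The absorbing state lies beyond the lookahead from $x_j$. Therefore
\[
Q_K(x_j,1)-Q_K(x_j,2)=-\gamma^{K-j-1}U_{j+1}(s_0)=\frac{\omega\gamma^{K-j}}n(F_j+e_j).
\]
Let $g_j$ be the probability that $\pi$ takes the first action at $x_j$. Because $\pi$ is $\tau$-greedy,
\[
(F_j+e_j)^+-g_j(F_j+e_j)\le128n\tau\le\sqrt m/K.
\]
The function $x\mapsto x^+-g_jx$ is $1$-Lipschitz, and $F_j+e_j$ is within $|N-m|/k+|e_j|$ of $N_j-\mu$. We have $\E|N-m|\le\sqrt m$ and $\E[N|N-m|]\le2m^{3/2}$. So the left side of \eqref{e:track} is at most
\[
\sqrt m+\sqrt m+4km^{3/2}/n\le6\sqrt m,
\]
where we used $k\le H$.

If the source always takes its first action, Lemma~\ref{l:ports} applies with $W=\gamma^{3K}H/2\ge H/128$ and $\chi=\gamma^{2K-1}$. The policy $\pi$ takes the second action there with probability at most $4\tau$. This changes its value by at most $4\tau H^2$ in each of $M$ and $\hat M$. The total correction is at most $H/(16K\sqrt m)$, which for $K\ge C$ is at most half the bound of Lemma~\ref{l:ports}.
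\end{proof}

\section{Softened Action Selection}
\label{s:soft}

Theorem~\ref{t:lower} uses the sensitivity of the greedy rule to exponentially small differences in $Q$. Slight smoothing removes this sensitivity.

\begin{theorem}
\label{t:soft}
Let $0<\theta\le1$ and $\ell_\theta=\log(|S||A|nH/(\theta\delta))$. Let $\pi(a|s)\propto\exp(Q(s,a)/\theta)$, where $Q$ solves \eqref{e:plan}. With probability at least $1-\delta$,
\[
\norm{\gap(\pi)}\le C\sqrt{H^3\ell_\theta/n}.
\]
If $Q_K$ is used in place of $Q$, the same holds with the bound $C\sqrt{H^3K\ell_\theta/n}$.
\end{theorem}

\begin{proof}
Fix a state $s$. Pin $U(s)$ in the first case, and $U_1(s),\dots,U_K(s)$ in the second. The action values at all other states are then $1$-Lipschitz functions of the pinned numbers, and they do not involve the samples at $s$. The softmax distributions at those states are $(2/\theta)$-Lipschitz in the $\ell_1$ norm.

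Evaluate this policy in $\hat M$ at discount $\gamma$, with the value of $s$ pinned to one more number in $[0,H]$. Changing each action distribution by at most $x$ in $\ell_1$ changes the result by at most $H^2x$. We obtain a map $F_s$ with Lipschitz constant $1+2H^2/\theta$ whose range contains $V^\pi_{\hat M}$. Now apply Lemma~\ref{l:few} with $d=2$ or $d=K+1$.
\end{proof}

A softmax gives up at most $\theta\log|A|$ in expected action value, and the bounds depend only logarithmically on $1/\theta$. For the $(\beta,\eps)$-planner, an inverse-polynomial temperature therefore restores the unregularized rate, up to logarithms. For early stopping, the softmax with $\theta=\tau/\log|A|$ is $\tau$-greedy. So Theorem~\ref{t:early}, at its largest $\tau$, applies to this rule and is tight up to a logarithmic factor.

\section{Related Work}
\label{s:related}

We group earlier work by its subject: regularized planning, the accuracy of sampled models, and memorization.

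\subsection{Regularizing Planners}

\citet{petrik08} and \citet{jiang15} showed that a lowered discount can help when the model is inexact. The latter introduced the policy-counting bound, which \citet{arumugam18} extended to general restricted classes and to $\eps$-greedy planning. \citet{rathnam21} expressed both regularizers as averaging the estimated transitions with another matrix. They found experimentally that the benefit depends on the MDP and on how the data were collected. These papers do not give lower bounds on the gap of the returned policy.

\subsection{Planning and Evaluating in Sampled Models}

\citet{azar13}, \citet{agarwal20} and \citet{li20} established the rate $\sqrt{H^3/n}$ for planning in the empirical MDP, in successively wider regimes. The sharpest result is due to \citet{zurek26}. It bounds both the loss of the unregularized planner and the error in its action values by $37\sqrt{H^3\log(16|S||A|/\delta)/n}$. Theorem~\ref{t:lower} shows that the resulting bound on the gap does not extend to regularized planners.

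\citet{yin21} showed that evaluating all policies at once costs an extra factor of $|S|$, as \citet{jin20} had shown for reward-free exploration. Lemma~\ref{l:ports} is a version of the distribution-estimation argument behind such results. There, the bad policy or reward may be chosen after seeing the data. Here, the rewards are fixed in advance and a standard planner produces the bad policy itself.

The closest positive result is that of \citet{vaswani22}, on constrained MDPs. They evaluate a planned policy under a second reward using the same samples, after perturbing the rewards at random as in \citet{li20}. They describe the perturbation as a technical requirement. Theorem~\ref{t:soft} is in the same spirit. Theorem~\ref{t:lower} shows that, when the two objectives differ in discount or action noise, such a guarantee fails without a safeguard.

\subsection{Memorizing Data}

Storing many bits in one real number and extracting them layer by layer is the bit-extraction technique of \citet{bartlett98}. Iterated tent maps were used by \citet{telgarsky16} to separate deep networks from shallow ones. The leakage of a sample through precise or repeated queries is a central concern of adaptive data analysis \citep{dwork15}. We borrow all three ideas. What we add is their exact implementation, with nearly linearly many states, in the Bellman equations of a sampled model.

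\section{Conclusion}
\label{s:conc}

For greedy deployment, the dependence on $\log|\check\Pi|$ in the analysis of planner overfitting can be removed when there is no regularization. It cannot be removed under decreased discounting or increased exploration, where its worst-case coefficient is proportional to the bias bound. A low-temperature softmax repairs both methods. Early stopping at depth $K\le H$ can still inflate the gap by a factor of about $\sqrt K$ after such smoothing.

Two questions remain. Our example for decreased discounting alone uses many actions to obtain exact averages from sampled transitions, and we do not know whether a bounded number of actions gives the same rate. It would also be useful to know whether the memorization in Section~\ref{s:early}, which needs little precision, occurs in receding-horizon control on natural problems.

\end{document}
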